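# The price of smoothing the policy in potential Mean Field Games with small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Smoothed Policy Iteration algorithms **SPI1** and **SPI2** of Tang and Song replace the best response in Fictitious Play by one linear evaluation of an averaged policy. We ask how many extra iterations this costs when the viscosity $\sigma$ is small. With the learning rate $2/(n+2)$, the worst-case answer is exponentially many. We give two smooth one-dimensional monotone potential games, independent of $\sigma$ and with uniform initial density. In the first, the error of **SPI1** stays above $1$ for $\exp(c/(\sigma|\log\sigma|))$ iterations, for a fixed bound on the controls and zero initial guess. In the second, the error of **SPI2** stays above $1$ for $\exp(c/\sigma)$ iterations, for every large bound on the controls and a bounded initial guess depending on $\sigma$. The exponential loss disappears if only the belief is averaged. For smooth monotone potential games with nonlocal couplings and a fixed bound on the controls, the resulting single-loop algorithm has error $O(|\log\sigma|^2/(\sigma n))$. At fixed accuracy, this dependence on $\sigma$ is sharp for that algorithm up to logarithms.

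## 1 Introduction

Mean Field Games (MFGs) [7, 12] describe the equilibria of a continuum of identical controlled agents. On $Q=[0,T]\times\mathbb T^d$ we consider the system

$$
\begin{cases}
-\partial_tu-\sigma\Delta u+H(x,\nabla u)=f[m(t)](x),\\
\partial_tm-\sigma\Delta m-\operatorname{div}(mH_p(x,\nabla u))=0,\\
m(0)=m_0,\qquad u(T)=g[m(T)],
\end{cases}\tag{1.1}
$$

where $f$ and $g$ derive from potentials. Fictitious Play (**FP**) computes a solution by solving a nonlinear Hamilton–Jacobi–Bellman (HJB) equation in every round. Tang and Song [17] proved that one linear equation per round is enough if the policy is smoothed. Their algorithm **SPI1** averages the past greedy policies, and **SPI2** averages the past densities and fluxes. Both restrict the controls to a ball of radius $R$.

In a monotone game, **FP** brings the potential within $O(1/n)$ of its minimum in $n$ rounds, with a constant independent of $\sigma$. We ask how much of this guarantee survives in the single-loop algorithms, and whether the policy needs to be smoothed at all.

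**Literature.** **FP** for potential MFGs is due to Cardaliaguet and Hadikhanloo [5]. Lavigne and Pfeiffer [13] studied it as a conditional gradient method and obtained rates. Policy iteration for (1.1) was introduced in [2], and a linear rate was proved in [4] under a smallness condition. The convergence theorems for smoothed policies in [17], and in [3] for Cournot games, are qualitative and hold at fixed viscosity.

For a single control problem, policy iteration converges geometrically [10]. Tang, Tran and Zhang [18] obtained a bound $2^{-n}e^{C/h}$ for a scheme with numerical viscosity $h$. Their proof uses the weight $e^{Ct/h}$. When the cost changes in every round, such a weight magnifies each change exponentially.

Mixing a policy with its greedy update goes back to Kakade and Langford [9]. Exponential lower bounds are known for other learning rules in finite models, such as softmax policy gradient [14] and follow the regularized leader [1]. Single-loop versions of **FP** for regularized discrete-time games are studied in [19]. Combining an undamped greedy step with a damped mean field is not a new idea: it serves as a baseline for finite stationary games in [16, Algorithm 5]. We know of no complexity bound for it in the setting of (1.1).

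**Contributions.** We use the assumptions and the learning rate $2/(n+2)$ of [17], and measure the error by the excess of the potential over its minimum. The lower bounds hold for small $\sigma$, in fixed one-dimensional monotone games with $H=p^2/2$ and $m_0=1$.

1. For $1\le R\le1/\sigma$, **SPI1** started from zero has error at least $1$ for $\exp\big(c/(R\sigma|\log\sigma|)\big)$ iterations (Theorem 3.4). For fixed $R$ and uncoupled games, the order $\exp(\sigma^{-1+o(1)})$ is sharp (Proposition 3.10).
2. For every sufficiently large $R$, **SPI2** has error at least $1$ for $e^{c/\sigma}$ iterations (Theorem 3.7). The initial guess depends on $\sigma$ and is uniformly bounded. The game is uncoupled, so **FP** solves it in one round.
3. Let **SPI0** be obtained from **SPI2** by evaluating the last greedy policy instead of the smoothed one. In every monotone potential game its error is $O(\kappa\log^2\kappa/n)$, where $\kappa=3+R^2T/\sigma$. The constant depends only on bounds for the costs and their Lipschitz constant in $m$. Without monotonicity, the exploitability still tends to zero (Theorem 3.9). In the worst case **SPI0** needs at least $c/(\sigma|\log\sigma|)$ iterations (Proposition 3.10).

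Thus a single loop need only cost a factor of about $1/\sigma$, and the exponential factor comes from smoothing the policy. The upper bounds rest on Proposition 3.8: a greedy step contracts the error by $1-c/(\kappa\log\kappa)$ in a norm that is within a factor $2$ of the uniform norm.

We make no claim about other learning rates. We prove no upper bound for **SPI2**, and the lower bound for **SPI1** is void when $R$ is of order $1/\sigma$.

Section 2 contains the assumptions and notation. Subsections 3.1, 3.2 and 3.3 treat the three algorithms. Two classical local estimates are recalled in the Appendix.

## 2 Preliminaries and Assumptions

### 2.1 Data and notation

We assume that $f$ and $g$ are the flat derivatives of potentials $F$ and $G$. We do not normalize them, since additive constants do not affect policies. The following hypotheses are those of [17].

- **(A1)** $m_0$ is a positive probability density with Hölder continuous second derivatives.
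- **(A2)** $H\in\mathcal C^2$, $\bar C^{-1}I\le H_{pp}\le\bar CI$, $|H_{px}|\le\bar C(1+|p|)$ and $|H_{xx}|\le\bar C(1+|p|^2)$.
- **(A3)** The maps $f,\nabla f,g,\nabla g,\nabla^2g,\frac{\delta f}{\delta m},\frac{\delta g}{\delta m}$ are Lipschitz, with the Wasserstein distance $\mathbf d_1$ on measures.
- **(A4)** $f$ and $g$ are Lasry–Lions monotone, that is, $F$ and $G$ are convex.

Let $L$ be the convex conjugate of $H$. A *policy* is a Borel map $q:Q\to\mathbb R^d$ with $|q|\le R$. We write $\mathbb E^q_{t,x}$ for the expectation along $dX_s=-q(s,X_s)\,ds+\sqrt{2\sigma}\,dB_s$, $X_t=x$. The density of $X$ when $X_0\sim m_0$ is denoted by $m^q$. It is continuous and positive. Set

$$\mathcal L_q=-\partial_t-\sigma\Delta+q\cdot\nabla .$$

For $\varphi\in W^{1,2}_r(Q)$ with $r>d+2$, and a stopping time $\vartheta\in[t,T]$, the Itô–Krylov formula gives

$$\varphi(t,x)=\mathbb E^q_{t,x}\Big[\int_t^\vartheta\mathcal L_q\varphi(s,X_s)\,ds+\varphi(\vartheta,X_\vartheta)\Big].\tag{2.1}$$

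A *cost* is a pair $c=(c^r,c^T)\in L^\infty(Q)\times\mathcal C^2(\mathbb T^d)$, with norm $\|c\|=T\|c^r\|_\infty+\|c^T\|_\infty$. A flow of densities defines the cost $c[m]=(f[m(\cdot)],g[m(T)])$. The value $u_c^q$ of a policy solves

$$\mathcal L_qu=L(x,q)+c^r,\qquad u(T)=c^T .$$

Let $H_R(x,p)=\max_{|a|\le R}\{a\cdot p-L(x,a)\}$. The *greedy policy* $\mathcal G[u]$ is the maximizer for $p=\nabla u$. The optimal value $u_c^*=\min_qu_c^q$ solves the HJB equation with Hamiltonian $H_R$, and it is the value of $\mathcal G[u_c^*]$.

By (A3) there are constants $\Omega,\Gamma$, independent of $\sigma$, such that for all flows $m,m'$,

$$T\sup_{x,\,|a|\le R}|L(x,a)|+\|c[m]\|\le\Omega,\qquad\|c[m]-c[m']\|\le\frac\Gamma2\sup_t\|m(t)-m'(t)\|_{L^1}.\tag{2.2}$$

### 2.2 Potential and measures of error

The potential of a policy is

$$J(q)=\int_QL(x,q)\,m^q+\int_0^TF[m^q(t)]\,dt+G[m^q(T)].$$

Its optimality gap and its exploitability are

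$$\operatorname{Gap}(q)=J(q)-\inf J,\qquad\operatorname{Expl}(q)=\int_{\mathbb T^d}(u^q_c-u^*_c)(0,x)\,m_0\,dx,\quad c=c[m^q].$$

The infimum is over policies bounded by $R$. Under (A4), it equals the unconstrained minimum as soon as $R$ bounds the equilibrium control. Convexity of $F$ and $G$ also gives $\operatorname{Gap}\le\operatorname{Expl}$, so our lower bounds hold for both quantities.

### 2.3 Policy improvement

The next lemma is the standard comparison of two policies, cf. [9].

**Lemma 2.1.** *Fix a cost and a policy $q$. Let $q^+=\mathcal G[u^q]$ and*

$$A=H_R(x,\nabla u^q)-q\cdot\nabla u^q+L(x,q)\ge0 .$$

*Every policy $\beta$ satisfies $\mathcal L_\beta(u^q-u^\beta)\le A$, with equality for $\beta=q^+$. If $\beta=(1-\theta)q+\theta q^+$ with a Borel map $\theta:Q\to[0,1]$, then $\mathcal L_\beta(u^q-u^\beta)\ge\theta A$, and hence $u^\beta\le u^q$.*

*Proof.* We have

$$\mathcal L_\beta(u^q-u^\beta)=[\beta\cdot\nabla u^q-L(x,\beta)]-[q\cdot\nabla u^q-L(x,q)].$$

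The right side is concave in $\beta$, vanishes at $q$, and attains its maximum $A$ at $q^+$. The last claim follows from (2.1). ∎

## 3 Main results

Throughout, $\alpha_n=2/(n+2)$, and the algorithms are run without a stopping test. The letter $C$ denotes absolute constants. Other auxiliary notation is local to each subsection.

In the examples of Subsections 3.1 and 3.2,

$$\mathbb T=[-\tfrac12,\tfrac12),\qquad T=1,\qquad m_0=1,\qquad H(p)=\tfrac12p^2,$$

and $\sigma$ is smaller than a threshold that depends on neither $R$ nor $n$. In this setting $\mathcal G[u]$ is the projection of $\partial_xu$ onto $[-R,R]$.

### 3.1 Algorithm SPI1

Set $\bar q^{(0)}=q^{(0)}$ and repeat for $n\ge0$:

- **(i) Evaluation.** $u^{(n)}=u_c^{\bar q^{(n)}}$ with $c=c[m^{\bar q^{(n)}}]$.
- **(ii) Greedy step.** $q^{(n+1)}=\mathcal G[u^{(n)}]$.
- **(iii) Averaging.** $\bar q^{(n+1)}=(1-\alpha_n)\bar q^{(n)}+\alpha_nq^{(n+1)}$.

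Fix once and for all smooth functions $V,\psi:\mathbb T\to[0,1]$ such that $V=x^2/2$ and $\psi=0$ for $|x|\le1/4$, and $\psi=1$ for $|x|\ge3/8$. For $\mu\in[0,1]$ let

$$f[m]=V,\qquad g[m]=V-\psi\Big(100-\mu\int\psi\,dm\Big).\tag{3.1}$$

This is a potential game satisfying (A1)–(A4). We take $q^{(0)}=0$ and $1\le R\le1/\sigma$.

The game has a shallow basin at the origin and a large reward on the other side of the torus. While the policy points into the basin, the evaluation detects the reward only in a layer of width $O(\sigma|\log\sigma|)$ at its edge. Reversing the averaged policy in that layer uses a total learning rate of order $1/R$, and $\sum\alpha_n$ grows only logarithmically. The following lemmas make this precise.

We compare the iterates with those of the linear-quadratic problem on $\mathbb R$. Define functions of $t$ by $a_0=0$ and

$$-b_n'+2a_nb_n=1+a_n^2,\qquad b_n(1)=1,\qquad a_{n+1}=(1-\alpha_n)a_n+\alpha_nb_n .$$

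For running and terminal costs $x^2/2$, the value of the feedback $a_nx$ is $U_n=\frac12b_nx^2+\sigma\int_t^1b_n$.

**Lemma 3.1.** *For $n\ge1$, both $a_n$ and $b_n$ take values in $[1,1+\frac2{n+1}]$.*

*Proof.* We have $a_1=b_0=2-t$. Suppose $1\le a_n\le2$. The equation

$$-(b_n-1)'+2a_n(b_n-1)=(a_n-1)^2$$

gives $0\le b_n-1\le\frac12\|a_n-1\|_\infty$. Hence $0\le a_{n+1}-1\le\frac{n+1}{n+2}\|a_n-1\|_\infty$, and the claim follows by induction. ∎

For $|x|\le1/4$, put $\delta_n=\bar q^{(n)}-a_nx$ and $v_n=u^{(n)}-U_n$. Then

$$\mathcal L_{\bar q^{(n)}}v_n=S_n:=(a_n-b_n)x\,\delta_n+\tfrac12\delta_n^2,\qquad v_n(1)=0,\qquad|v_n|\le M:=\sigma^{-3}.\tag{3.2}$$

The last bound uses $R\le1/\sigma$. Since $|b_nx|\le R$, we also have

$$|q^{(n+1)}-b_nx|\le\min\{2R,|\partial_xv_n|\}.\tag{3.3}$$

Let $W_\lambda(x)=\exp\big((x^2-\lambda^2)/(8\sigma)\big)$.

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $n\ge1$ and $\lambda\in[\frac1{16},\frac18]$. Suppose that, for all $t$ and $|x|\le\lambda$,*

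$$|\delta_n|\le2\sigma+x^2,\qquad|S_n|\le M(1+x^2/\sigma)W_\lambda.\tag{3.4}$$

*Then $|q^{(n+1)}-b_nx|\le\min\{2R,\;C_1M\sigma^{-1}W_\lambda\}$ on the same set.*

*Proof.* On this set $|\bar q^{(n)}|\le1$ and $x\bar q^{(n)}\ge x^2/2-\sigma$. Therefore

$$\mathcal L_{\bar q^{(n)}}(e^{1-t}W_\lambda)=e^{1-t}W_\lambda\Big(\frac34-\frac{x^2}{16\sigma}+\frac{x\bar q^{(n)}}{4\sigma}\Big)\ge\frac1{16}\Big(1+\frac{x^2}\sigma\Big)W_\lambda .$$

Since $W_\lambda(\pm\lambda)=1$, the maximum principle and (3.2) give $|v_n|\le16eMW_\lambda$.

The function $W_\lambda$ changes by a bounded factor over distances $\sigma$. Proposition A.1(i) therefore gives $|\partial_xv_n|\le C_1M\sigma^{-1}W_\lambda$ for $|x|\le\lambda-\sigma$. For $\lambda-\sigma\le|x|\le\lambda$ we have $W_\lambda\ge1/2$, so the minimum in the statement equals $2R$. In both regions we conclude by (3.3). ∎

We say that $\mathcal P(n,\lambda)$ holds if

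$$|q^{(k)}-b_{k-1}x|\le\sigma W_\lambda\qquad\text{for all }t,\ |x|\le\lambda,\ 1\le k\le n .$$

This property persists when $\lambda$ is decreased. It implies $|\delta_n|\le\sigma W_\lambda$, because $\alpha_0=1$ and

$$\delta_{k+1}=(1-\alpha_k)\delta_k+\alpha_k(q^{(k+1)}-b_kx).\tag{3.5}$$

Set $\tau=\min\{2^{-11},1/(4C_1)\}$.

**Lemma 3.3.** *Assume $\mathcal P(n,\lambda)$ with $n\ge1$ and $\lambda\in[\frac1{16},\frac18]$. Let $n'>n$, and suppose that either*

$$n'=n+1,\qquad\text{or}\qquad n\ge\sigma^{-1/2}\ \text{ and }\ \sum_{k=n}^{n'-2}\alpha_k\le\frac\tau R .$$

*Then $\mathcal P(n',\lambda')$ holds with $\lambda'^2=\lambda^2-48\sigma|\log\sigma|$.*

*Proof.* We have $C_1M\sigma^{-1}W_\lambda\le\sigma^{-5}W_\lambda=\sigma W_{\lambda'}$. By Lemma 3.2, it suffices to verify (3.4) for the indices $k=n,\dots,n'-1$. For $k=n$, this follows from $|S_n|\le|\delta_n|\le\sigma W_\lambda$.

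Let $k>n$, and assume (3.4) for $n,\dots,k-1$. Lemma 3.2 and (3.5) give

$$|\delta_k|\le\sigma W_\lambda+\min\{2\tau,\;\tau C_1M\sigma^{-1}W_\lambda\}.$$

For $|x|\le1/32$, the weight $W_\lambda$ is exponentially small, so $|\delta_k|\le2\sigma$. For $|x|\ge1/32$, we have $2\tau\le x^2$. This proves the first inequality of (3.4).

Lemma 3.1 gives $|a_k-b_k|\le2\sqrt\sigma$. Hence

$$|S_k|\le2|\delta_k|(\sigma+x^2)\le2(\sigma^2+\tau C_1M)(1+x^2/\sigma)W_\lambda\le M(1+x^2/\sigma)W_\lambda .\qquad∎$$

**Theorem 3.4.** *There are $c,\sigma_0>0$ such that the following holds for the game (3.1), for all $\mu\in[0,1]$, $\sigma\le\sigma_0$ and $1\le R\le1/\sigma$. Algorithm **SPI1** with $q^{(0)}=0$ satisfies*

$$\operatorname{Gap}(\bar q^{(n)})\ge1\qquad\text{for }1\le n\le\exp\Big(\frac c{R\sigma|\log\sigma|}\Big).$$

*Proof.* On the real line, $v_0$ solves a backward heat equation whose data vanish on $[-\frac14,\frac14]$ and grow at most quadratically. Differentiating the Gaussian kernel gives, for $|x|\le1/8$,

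$$|\partial_xv_0|\le e^{-1/(300\sigma)}\le\sigma e^{-1/(512\sigma)}\le\sigma W_{1/8}.$$

So $\mathcal P(1,\frac18)$ holds.

We apply Lemma 3.3 with $n'=n+1$ until the index reaches $\sigma^{-1/2}$, and afterwards with the largest admissible $n'$. Each application of the second kind has $\sum_{k=n}^{n'-1}\alpha_k>\tau/R$. Since $\sum_{k=1}^{n-1}\alpha_k\le2\log n$, a given index $n$ is reached after at most

$$\sigma^{-1/2}+2+2R\tau^{-1}\log n$$

applications. Each one decreases $\lambda^2$ by $48\sigma|\log\sigma|$. For small $c$ and $\sigma_0$, we obtain $\mathcal P(n,\frac1{16})$ for all $n$ in the stated range.

Let $q$ be any pointwise convex combination of $q^{(1)},\dots,q^{(n)}$, such as $\bar q^{(n)}$. Then $xq\ge0$ for $\frac1{32}\le|x|\le\frac1{16}$. An agent starting in $[-\frac1{32},\frac1{32}]$ can therefore leave $[-\frac1{16},\frac1{16}]$ only if $\sqrt{2\sigma}B$ oscillates by $\frac1{32}$ on $[0,1]$. This has probability $o(1)$ as $\sigma\to0$. Hence $\int\psi\,m^q(1)\le\frac{15}{16}+o(1)$, and $J(q)\ge-94$.

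The policy $-\operatorname{sign}x$ brings a mass $1-o(1)$ to $\{\psi=1\}$. Its potential is at most $\frac12+2+\frac12-100+o(1)\le-96$. ∎

### 3.2 Algorithm SPI2

Write $m^{(n)}=m^{q^{(n)}}$ and $w^{(n)}=m^{(n)}q^{(n)}$. Set $(\bar m^{(0)},\bar w^{(0)})=(m^{(0)},w^{(0)})$ and repeat for $n\ge0$:

- **(i) Evaluation.** $u^{(n)}=u^{\hat q^{(n)}}_{c[\bar m^{(n)}]}$, where $\hat q^{(n)}=\bar w^{(n)}/\bar m^{(n)}$.
- **(ii) Greedy step.** $q^{(n+1)}=\mathcal G[u^{(n)}]$.
- **(iii) Averaging.** $(\bar m^{(n+1)},\bar w^{(n+1)})=(1-\alpha_n)(\bar m^{(n)},\bar w^{(n)})+\alpha_n(m^{(n+1)},w^{(n+1)})$.

By linearity, $\bar m^{(n)}=m^{\hat q^{(n)}}$. For $n\ge1$,

$$\hat q^{(n)}=\frac{\sum_{k=1}^nk\,m^{(k)}q^{(k)}}{\sum_{k=1}^nk\,m^{(k)}}.\tag{3.6}$$

The obstruction here does not involve $R$. By (3.6), the smoothed policy barely changes in a region that later populations visit much less often than the first one. If the policy frozen there hides a reward, later populations have no reason to go there. This resembles a self-confirming equilibrium [6]. We hide a narrow well at the top of a hill.

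**The hill.** Let $\mathcal R(\varphi)=-\varphi_t-\sigma\varphi_{xx}+\frac12\varphi_x^2$, so that

$$\mathcal L_q\varphi=\mathcal R(\varphi)+\tfrac12q^2-\tfrac12(q-\varphi_x)^2.\tag{3.7}$$

Put $\Lambda=2\pi$ and $g_0=\cos\Lambda x$. Let $U$ solve $\mathcal R(U)=0$ with $U(1)=g_0$. The maximum principle, applied to $U$, $U_x$ and $U_t$, and the equation give

$$|U|\le1,\qquad|U_x|\le\Lambda,\qquad-\sigma\Lambda^2\le U_t\le\Lambda^2,\qquad\sigma|U_{xx}|\le2\Lambda^2.\tag{3.8}$$

By symmetry $U_x$ vanishes at $0$ and $\frac12$, so the maximum principle also gives $U_x\le0$ on $[0,\frac12]$. Thus $\ell(t):=U(t,0)=\max_xU(t,x)$, and $\ell'=-\sigma U_{xx}(t,0)\ge0$. Testing the constant control $\frac12$ shows that $\ell(0)\le0$. Since $\ell(1)=1$, there is $t_0$ with $\ell(t_0)=\frac12$.

For every policy $q$ and every $\gamma>0$,

$$\mathcal L_qe^{\gamma U/\sigma}=\frac\gamma\sigma e^{\gamma U/\sigma}\Big[\big(\tfrac12-\gamma\big)U_x^2+(q-U_x)U_x\Big].\tag{3.9}$$

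**The game.** Let $r>0$ be a sufficiently small absolute constant, and set

$$K=r^{-2/3},\qquad\rho=r^{7/6},\qquad\tau=r^2,\qquad D_j=\{(t,x):U(t,x)\ge1-j\tau\}.$$

Thus $D_1\subset D_2\subset D_3\subset D_4$. From (3.8) and $1-g_0(x)\ge8x^2$ we get

$$t\ge t_0+\frac1{4\Lambda^2}\quad\text{and}\quad x^2\le\tau\qquad\text{on }D_4.\tag{3.10}$$

Fix a smooth $\psi:\mathbb T\to[0,1]$, equal to $1$ near $0$ and supported in $\{g_0>1-\tau/2\}$. The game is

$$f=0,\qquad g=g_0-5\psi.\tag{3.11}$$

It satisfies (A1)–(A4) and does not depend on $\sigma$.

**The initial guess.** Fix $\eta>0$ with $2\Lambda^2\eta\le\tau$ and $2\eta(\Lambda+5\|\psi'\|_\infty)\le\sqrt\tau$. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,1-\eta]$ and has $\chi(1)=1$. By (3.8), $\chi\psi$ is supported in $D_1$. We write $C_*$ for constants that depend only on $r,\psi,\chi$. Define

$$\Theta=\exp\Big(\frac{U-\ell}{K\sigma}\Big)\in(0,1],\qquad\phi=U-rK\sigma(1-\chi)\Theta-5\chi\psi .$$

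Then $\phi(1)=g$, and

$$\phi_x=\big(1-r(1-\chi)\Theta\big)U_x-5\chi\psi',\tag{3.12}$$

$$\mathcal L_q\Theta=\frac\Theta{K\sigma}\Big[\ell'+\big(\tfrac12-\tfrac1K\big)U_x^2+(q-U_x)U_x\Big].\tag{3.13}$$

By (3.8), $|\phi_t|+|\phi_x|\le C_*$ and $\sigma|\phi_{xx}|\le3\Lambda^2$. Hence $|\mathcal R(\phi)|\le b-1$ for a constant $b$ independent of $\sigma$. We take

$$q^{(0)}=\phi_x+\sqrt{2(b+\mathcal R(\phi))}.\tag{3.14}$$

This function is smooth. Let $R_0$, independent of $\sigma$, bound $\Lambda$, $|\phi_x|$ and $|q^{(0)}|$, and let $R\ge R_0$. Identity (3.7) shows that $u^{(0)}=\phi+b(1-t)$. Therefore $q^{(1)}=\phi_x$.

**Lemma 3.5.** *On $D_4$ we have $m^{(1)}\ge\exp\big(\frac1{2\sigma}[\ell(0)-1+\frac r7]\big)$.*

*Proof.* The function $z=m^{(1)}e^{\phi/2\sigma}$ solves

$$z_t=\sigma z_{xx}-\frac{\mathcal R(\phi)}{2\sigma}z,\qquad z(0)=e^{\phi(0)/2\sigma}.$$

For $t\le1-\eta$, formula (3.13) gives

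$$\mathcal R(\phi)=-rK\sigma\,\mathcal L_{U_x}\Theta+\tfrac12r^2\Theta^2U_x^2\le-r\Theta\ell'\le0 .$$

In the tube $|x|\le K\sigma/\Lambda$ we have $\Theta\ge1/e$ and $\phi(0,x)\ge\ell(0)-2K\sigma$. Comparison in this tube gives, for $t\le t_0$,

$$z\ge e^{-K}\exp\Big(\frac1{2\sigma}\Big[\ell(0)+\frac re\big(\ell(t)-\ell(0)\big)-\frac{\pi^2\Lambda^2t}{2K^2}\Big]\Big)\cos\frac{\pi\Lambda x}{2K\sigma}.$$

Recall that $\ell(t_0)-\ell(0)\ge\frac12$. On $[t_0,1-\eta]$, the function $z$ is a supersolution of the heat equation. The Gaussian lower bound for the heat kernel and $\phi\le1$ then give

$$m^{(1)}(t,x)\ge\exp\Big(\frac1{2\sigma}\Big[\ell(0)-1+\frac r6-C(K^{-2}+\tau)\Big]\Big)\tag{3.15}$$

for $t_0+\frac1{8\Lambda^2}\le t\le1-\eta$ and $x^2\le4\tau$. Factors polynomial in $\sigma$ have been absorbed in the term $C\tau$.

Now let $t\ge1-\eta$ and $x^2\le\tau$. The Feynman–Kac formula for $m_t=\sigma m_{xx}+\phi_xm_x+\phi_{xx}m$ gives

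$$m^{(1)}(t,x)\ge e^{-3\Lambda^2\eta/\sigma}\,\mathbb E\,m^{(1)}(1-\eta,Y).$$

Here $Y$ is the position of a diffusion started at $x$ and run for a time at most $\eta$, with drift bounded by $\Lambda+5\|\psi'\|_\infty$. By the choice of $\eta$, we have $Y^2\le4\tau$ with probability at least $\frac12$. So (3.15) also holds at $(t,x)$, with a larger $C$.

The lemma follows from (3.10), since $K^{-2}+\tau\le2r^{4/3}$ and $r$ is small. ∎

Call a policy $q$ *confined* if $|q-U_x|\le\rho$ outside $D_3$ and $|q|\le\sigma^{-2}$ everywhere.

**Lemma 3.6.** *If $q$ is confined, then $m^q\le e^{-r/(28\sigma)}m^{(1)}$ on $D_3$.*

*Proof.* By (3.9) with $\gamma=\frac12$, the process $\exp\big((U(t,X_t)-\Lambda\rho t)/2\sigma\big)$ is a supermartingale until it enters $D_4$. Starting at time $0$, the probability of ever entering $D_4$ is therefore at most

$$P=\exp\Big(\frac1{2\sigma}\big[\ell(0)-1+4\tau+\Lambda\rho\big]\Big).$$

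At a point of $D_3$, apply Proposition A.1(ii) with the drift bound $\sigma^{-2}$. The corresponding cylinder lies in $D_4$, so $m^q\le C\sigma^{-3}P$. For small $r$ we have $4\tau+\Lambda\rho\le r/15$. Hence $m^q\le\exp\big(\frac1{2\sigma}[\ell(0)-1+\frac r{14}]\big)$, and Lemma 3.5 concludes. ∎

**Theorem 3.7.** *There are $c,\sigma_0,R_0>0$ such that the following holds for the game (3.11). For every $\sigma\le\sigma_0$, there is a smooth initial guess with $\|q^{(0)}\|_\infty\le R_0$ such that, for every $R\ge R_0$, algorithm **SPI2** satisfies*

$$\operatorname{Gap}(\hat q^{(n)})\ge1\qquad\text{for }1\le n\le e^{c/\sigma}.$$

*Proof.* Take the guess (3.14) and $c=r/60$. Let $1\le n\le e^{c/\sigma}$, and assume that $q^{(2)},\dots,q^{(n)}$ are confined. This is vacuous for $n=1$. We show that $q^{(n+1)}$ is confined.

*Step 1: the policy is frozen on $D_3$.* By (3.6) and Lemma 3.6,

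$$|\hat q^{(n)}-\phi_x|\le2n^2\sigma^{-2}e^{-r/(28\sigma)}\le\sigma^2\qquad\text{on }D_3 .$$

Outside $D_3$, all of $q^{(1)},\dots,q^{(n)}$ are within $\Lambda r$ of $U_x$. With (3.12), this yields

$$|\hat q^{(n)}-U_x|\le2\Lambda r\ \text{ outside }D_1,\qquad|\hat q^{(n)}|\le R_0+1\ \text{ on }Q.\tag{3.16}$$

*Step 2: the well is rarely reached.* Let $Z=\exp\big((U-1+\tau)/4\sigma\big)$, so that $Z\ge1$ on $D_1$. On $D_3\setminus D_1$, Step 1, (3.9) and (3.12) give

$$\mathcal L_{\hat q^{(n)}}Z\ge\frac Z{4\sigma}\Big[\big(\tfrac14-r\big)U_x^2-\Lambda\sigma^2\Big]\ge-Z .$$

Outside $D_3$ we have $Z\le e^{-\tau/2\sigma}$, and so $\mathcal L_{\hat q^{(n)}}Z\ge-\sigma^{-1}e^{-\tau/2\sigma}$. Apply (2.1) to $e^{-t}Z$, stopped on entering $D_1$. For $(t,x)\notin D_2$ we obtain

$$\mathbb P^{\hat q^{(n)}}_{t,x}(\text{enter }D_1)\le e\big(e^{-\tau/4\sigma}+\sigma^{-1}e^{-\tau/2\sigma}\big)\le\sigma^2.\tag{3.17}$$

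*Step 3: the value stays close to $U$.* By (3.7), $v_n=u^{(n)}-U$ solves

$$\mathcal L_{\hat q^{(n)}}v_n=\tfrac12(\hat q^{(n)}-U_x)^2,\qquad v_n(1)=-5\psi.\tag{3.18}$$

With (3.17), this gives $v_n\ge-5\sigma^2$ outside $D_2$.

Each $\hat q^{(k+1)}$ is a pointwise convex combination of $\hat q^{(k)}$ and its greedy update. Lemma 2.1 therefore gives $v_n\le v_1$. Outside $D_1$, formulas (3.12), (3.13) and (3.18) give

$$\mathcal L_{q^{(1)}}v_1\le\tfrac12r^2\Theta U_x^2\le2r^2K\sigma\,\mathcal L_{q^{(1)}}\Theta .$$

We use (2.1), stopped on entering $D_1$, together with $|v_1|\le C_*$ and (3.17) for $n=1$. This yields $v_1\le2r^2K\sigma+C_*\sigma^2$ outside $D_2$. Consequently,

$$|v_n|\le3r^{4/3}\sigma\qquad\text{outside }D_2.\tag{3.19}$$

*Step 4: the next policy is confined.* At a point outside $D_3$, the cylinder of Proposition A.1(i) does not meet $D_2$. On it, the drift is bounded by the absolute constant $2\Lambda$, and the terminal value in (3.18) vanishes. By (3.16) and (3.19),

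$$|\partial_xv_n|\le C(r^{4/3}+r^2)\le\rho\qquad\text{outside }D_3 .$$

The same proposition, applied to $u^{(n)}-g$, gives $|\partial_xu^{(n)}|\le C_*/\sigma\le\sigma^{-2}$ on $Q$. Projection onto $[-R,R]$ increases neither the modulus nor the distance to $U_x$. So $q^{(n+1)}$ is confined, and the induction is complete.

By (3.10), the slice $t=0$ lies outside $D_2$. Hence

$$J(\hat q^{(n)})=\int u^{(n)}(0,x)\,dx\ge-1-5\sigma^2 .$$

The policy $\operatorname{sign}x$ brings a mass $1-o(1)$ to $\{\psi=1\}$. Its potential is at most $\frac12+1-5+o(1)\le-3$. ∎

### 3.3 Algorithm SPI0

We return to general data in any dimension. Algorithm **SPI0** is **SPI2** with step (i) replaced by

- **(i′) Evaluation.** $u^{(n)}=u^{q^{(n)}}_{c[\bar m^{(n)}]}$.

The belief $\bar m^{(n)}$ is still averaged, but the agent evaluates her latest greedy policy. The policy $\hat q^{(n)}$ is only used as the output. Each round still requires two linear equations.

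Set

$$\kappa=3+\frac{R^2T}\sigma,\qquad N=\lceil100\,\kappa\log\kappa\rceil,\qquad\omega(t)=2-\frac tT,\qquad\|v\|_\omega=\sup_Q\frac{|v|}\omega .$$

Thus $\|v\|_\omega\le\|v\|_\infty\le2\|v\|_\omega$.

**Proposition 3.8.** *Assume (A2). Fix a cost and a policy $q$, and let $q^+=\mathcal G[u^q]$.*

*(i) For a constant $\theta\in[0,1]$ and $q'=(1-\theta)q+\theta q^+$,*

$$\|u^{q'}-u^*\|_\omega\le\Big(1-\frac\theta{32N}\Big)\|u^q-u^*\|_\omega .$$

*(ii) We have $\|u^{q^+}-u^*\|_\infty\le\frac{\bar C}{4\sigma}\|u^q-u^*\|_\infty^2$.*

*Proof.* Let $q^*=\mathcal G[u^*]$ and $v=u^q-u^*\ge0$. Put $\epsilon=\|v\|_\omega$ and $M=\|v\|_\infty\le2\epsilon$, and let $A$ be as in Lemma 2.1.

(i) Fix $(t,x)$, which is the starting point in the expectations below unless another is shown. Set

$$t'=\min\{t+T/N,\,T\},\qquad Y=\int_t^{t'}A(s,X_s)\,ds .$$

We have $v(t',\cdot)\le\epsilon(\omega(t)-1/N)$. This also holds when $t'=T$, because $v(T)=0$. Lemma 2.1 and (2.1) give

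$$v(t,x)\le\mathbb E^{q^*}Y+\epsilon\Big(\omega(t)-\frac1N\Big),\qquad(u^q-u^{q'})(t,x)\ge\theta\,\mathbb E^{q'}Y.\tag{3.20}$$

We compare these two expectations through $q^+$. For all $(s,y)$,

$$\mathbb E^{q^+}_{s,y}\int_s^TA=(u^q-u^{q^+})(s,y)\le M .$$

By the Markov property, as in Khasminskii's lemma,

$$\mathbb E^{q^+}Y^2=2\,\mathbb E^{q^+}\int_t^{t'}A(s,X_s)\,\mathbb E^{q^+}_{s,X_s}\Big[\int_s^{t'}A\Big]ds\le2M^2 .$$

Let $Z$ be the Girsanov density, on $[t,t']$, of the law of any policy with respect to that of $q^+$. It is the stochastic exponential of a martingale with bracket at most $2R^2T/(\sigma N)\le\nu:=2\kappa/N$. Hence $\mathbb E^{q^+}Z^p\le e^{p(p-1)\nu/2}$ for $p\notin(0,1)$. Markov's inequality with $p=\pm1/\nu$ gives

$$\mathbb E^{q^+}\big[Z^2\mathbf 1_{Z>e}\big]\le e^{2-1/(2\nu)},\qquad\mathbb P^{q^+}(Z<1/e)\le e^{1/2-1/(2\nu)}.$$

Splitting according to these events and using the Cauchy–Schwarz inequality, we find

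$$\mathbb E^{q^*}Y\le e\,\mathbb E^{q^+}Y+\sqrt2Me^{1-1/(4\nu)},\qquad\mathbb E^{q^+}Y\le e\,\mathbb E^{q'}Y+\sqrt2Me^{1/4-1/(4\nu)}.$$

Since $\kappa\ge3$ and $N\le101\kappa^2$, we have $9e^{-1/(4\nu)}\le9\kappa^{-12}\le1/(4N)$. Therefore

$$\mathbb E^{q^*}Y\le8\,\mathbb E^{q'}Y+9Me^{-1/(4\nu)}\le8\,\mathbb E^{q'}Y+\frac\epsilon{2N}.$$

Inserting this in (3.20) gives

$$(u^{q'}-u^*)(t,x)\le\Big(1-\frac\theta8\Big)v(t,x)+\frac\theta8\,\epsilon\Big(\omega(t)-\frac1{2N}\Big)\le\epsilon\Big(\omega(t)-\frac\theta{16N}\Big).$$

This proves (i), because $\omega\le2$.

(ii) By (A2), $\nabla_pH_R$ is $\bar C$-Lipschitz in $p$. Moreover $q^+=\nabla_pH_R(x,\nabla u^q)$. Hence

$$\mathcal L_{q^+}(u^{q^+}-u^*)=H_R(x,\nabla u^*)-H_R(x,\nabla u^q)+q^+\cdot\nabla v\in\big[0,\tfrac{\bar C}2|\nabla v|^2\big].\tag{3.21}$$

Adding $\mathcal L_{q^+}(u^q-u^{q^+})=A$ shows that $\mathcal L_{q^+}v\ge0$. Thus $\mathcal L_{q^+}(M-v)^2\le-2\sigma|\nabla v|^2$, and (2.1) gives

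$$\mathbb E^{q^+}\int_t^T|\nabla v|^2\le\frac{M^2}{2\sigma}.$$

We conclude by (3.21) and (2.1). ∎

**Theorem 3.9.** *Assume (A1)–(A3). For all $\sigma,R>0$ and every initial policy, algorithm **SPI0** satisfies $\operatorname{Expl}(\hat q^{(n)})\to0$. If (A4) also holds, then for all $n\ge1$,*

$$\operatorname{Gap}(\hat q^{(n)})\le\frac{4\Gamma}{n+1}+C\min\Big\{\frac{\mathcal K}n,\ \frac{\bar C\mathcal K^2\log(n+1)}{\sigma n^2}\Big\},\qquad\mathcal K=(\Omega+\Gamma)\,\kappa\log^2\kappa,$$

*where $C$ is an absolute constant.*

*Proof.* *Step 1: the greedy policy tracks the best response.* Let $c_n=c[\bar m^{(n)}]$ and

$$\epsilon_n=\|u^{(n)}-u^*_{c_n}\|_\omega,\qquad\varrho_n=\|u^{q^{(n+1)}}_{c_n}-u^*_{c_n}\|_\infty .$$

By (2.2), $\epsilon_0\le2\Omega$ and $\|c_{n+1}-c_n\|\le\Gamma\alpha_n$. Both $u^q_c$ and $u^*_c$ are $1$-Lipschitz in $c$ for the uniform norm. Proposition 3.8(i) with $\theta=1$ gives, for $N'=32N$,

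$$\epsilon_{n+1}\le(1-1/N')\,\epsilon_n+2\Gamma\alpha_n .$$

We iterate this inequality and split the resulting sum at $n/2$. This yields

$$\epsilon_n\le2\Omega e^{-n/N'}+C\Gamma\Big(e^{-n/2N'}\log(n+1)+\frac{N'}{n+1}\Big)\le C(\Omega+\Gamma)\frac{N'\log N'}{n+1}\le\frac{C\mathcal K}{n+1}.$$

By both parts of Proposition 3.8,

$$\varrho_n\le C\min\Big\{\frac{\mathcal K}{n+1},\ \frac{\bar C\mathcal K^2}{\sigma(n+1)^2}\Big\}.\tag{3.22}$$

*Step 2: descent.* We follow the conditional gradient argument with an inexact oracle, cf. [8, 13]. Let

$$j_n(q)=\int u^q_{c_n}(0,x)\,m_0\,dx=\int_Q\big(L(x,q)+c_n^r\big)m^q+\int c_n^T\,m^q(T),$$

and $\gamma_n=\operatorname{Expl}(\hat q^{(n)})=j_n(\hat q^{(n)})-\min j_n$. Since $(m,w)\mapsto mL(x,w/m)$ is convex,

$$j_n(\hat q^{(n+1)})-j_n(\hat q^{(n)})\le\alpha_n\big(j_n(q^{(n+1)})-j_n(\hat q^{(n)})\big)\le\alpha_n(\varrho_n-\gamma_n).\tag{3.23}$$

By (2.2), the increment of the terms $\int F+G$ differs from its linearization at $\bar m^{(n)}$ by at most $\int_0^{\alpha_n}2\Gamma s\,ds$. Therefore

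$$J(\hat q^{(n+1)})\le J(\hat q^{(n)})-\alpha_n\gamma_n+\alpha_n\varrho_n+\Gamma\alpha_n^2.\tag{3.24}$$

*Step 3: the general case.* The potential is bounded below, so (3.22) and (3.24) give $\sum\alpha_n\gamma_n<\infty$. From (3.23) and $\|c_{n+1}-c_n\|\le\Gamma\alpha_n$ we also get

$$\gamma_{n+1}\le\gamma_n+2(\Omega+\Gamma)\alpha_n .$$

Given $\varepsilon>0$, there is thus $\zeta\in(0,1)$ such that, for large $n$, the inequality $\gamma_n\ge\varepsilon$ forces $\gamma_k\ge\varepsilon/2$ for all $k\in[\zeta n,n]$. These indices contribute at least a fixed positive amount to the convergent series. So $\gamma_n\ge\varepsilon$ holds for only finitely many $n$.

*Step 4: the monotone case.* Under (A4), $h_n=\operatorname{Gap}(\hat q^{(n)})\le\gamma_n$. Then (3.24) gives

$$(n+1)(n+2)h_{n+1}\le n(n+1)h_n+2(n+1)\varrho_n+4\Gamma .$$

Summing, we obtain

$$h_n\le\frac{4\Gamma}{n+1}+\frac2{n(n+1)}\sum_{k=0}^{n-1}(k+1)\varrho_k,$$

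and (3.22) finishes the proof. ∎

For **FP** one has $\varrho_n=0$, and the same computation gives the classical bound $4\Gamma/(n+1)$. When $\Gamma>0$, Theorem 3.9 shows that **SPI0** achieves twice this bound after a number of rounds polynomial in $1/\sigma$.

Finally, we show that the powers of $\sigma$ in Theorems 3.4 and 3.9 are the right ones, in the following sense.

**Proposition 3.10.**

*(i) Assume (A1)–(A3), with $f$ and $g$ independent of $m$. Then **SPI1** satisfies*

$$\operatorname{Gap}(\bar q^{(n)})\le4\Omega\,(1+n/2)^{-1/(16N)}.$$

*For fixed data, $R$ and accuracy, it therefore needs at most $\exp\big(O(|\log\sigma|/\sigma)\big)$ iterations as $\sigma\to0$.*

*(ii) In the setting of Theorem 3.4, **SPI0** with $q^{(0)}=0$ satisfies $\operatorname{Gap}(\hat q^{(n)})\ge1$ for $1\le n\le c/(\sigma|\log\sigma|)$, with some $c>0$.*

*Proof.* (i) Apply Proposition 3.8(i) with $\theta=\alpha_k$ for $k<n$, and use $\sum_{k<n}\alpha_k\ge2\log(1+n/2)$.

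(ii) In Subsection 3.1, replace $\bar q^{(n)}$ by $q^{(n)}$ and define $a_{n+1}=b_n$. Lemmas 3.1 and 3.2, and the case $n'=n+1$ of Lemma 3.3, remain valid, because the costs do not depend on the belief for $|x|\le1/4$. Starting from $\mathcal P(1,\frac18)$, we obtain $\mathcal P(n,\frac1{16})$ in the stated range. By (3.6), the last part of the proof of Theorem 3.4 applies to $\hat q^{(n)}$. ∎

## A Two local parabolic estimates

**Proposition A.1.** *Let $d=1$, $T=1$, $\sigma<1/2$ and $M\ge1$.*

*(i) Let $\mathcal Z=([t,t+\sigma]\cap[0,1])\times[x-\sigma,x+\sigma]$. Suppose that $|q|\le M$ and $\mathcal L_qv=S$ in $\mathcal Z$, where $v\in W^{1,2}_r(\mathcal Z)$ for some $r>3$, and that $v=0$ on the part of $\mathcal Z$ at time $1$. Then*

$$|\partial_xv(t,x)|\le C_M\big(\sigma^{-1}\|v\|_{L^\infty(\mathcal Z)}+\|S\|_{L^\infty(\mathcal Z)}\big),$$

*where $C_M$ depends only on $M$.*

*(ii) If $|q|\le M$ and $t\ge\sigma/M^2$, then*

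$$m^q(t,x)\le\frac{CM}\sigma\sup_{t-\sigma/M^2\le s\le t}\ \int_{|y-x|\le\sigma/M}m^q(s,y)\,dy .$$

*Proof.* (i) Extend $v$, $S$ and $q$ by zero after time $1$, and measure space and time in units of $\sigma$. The equation becomes $-v_t-v_{xx}+qv_x=\sigma S$ on a unit cylinder. The claim follows from the interior $W^{1,2}_4$ estimate and the parabolic Sobolev embedding [11, Chapters II and IV].

(ii) Measure space in units of $\sigma/M$ and time in units of $\sigma/M^2$. The Fokker–Planck equation then has unit diffusion and drift bounded by $1$. The claim is Moser's local $L^1$–$L^\infty$ estimate for nonnegative weak solutions [15, Chapter VI]. ∎
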